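# Extreme learning machine for ranking: Exact sample error and a sharp regularization threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Peng, Zhou, Li, and Pan (2014) bounded the sample error of the ranking algorithm ELMRank by a term that decays like $\sqrt{\log m/m}$ in the sample size $m$. We determine the best term that can take its place under the same assumptions. For $n$ hidden nodes bounded by $\kappa$, with $1\ll n\ll\sqrt m$, the worst-case sample error has a sharp threshold at the regularization parameter $\lambda_c=8\kappa^2n^2/m$. Its order is $n/m$ when $\lambda/\lambda_c$ is a constant larger than one, and $1/n$ when it is a constant smaller than one. We find the exact leading constants on both sides of the threshold and for wide networks. The upper bounds are non-asymptotic and contain no logarithmic factor.

**Keywords:** Learning theory; Ranking; Extreme learning machine; Oracle inequality; Sharp threshold

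## 1. Introduction

An extreme learning machine (ELM) is a feedforward network whose hidden nodes are drawn at random and whose output weights are fitted by least squares (Huang, Zhu, & Siew, 2006). Chen et al. (2014) combined this architecture with the pairwise square loss and called the algorithm ELMRank. Their main theorem, for $m$ samples, outputs in $[0,M]$ and $n$ nodes bounded by $\kappa$, states that

$$
E_{\mathbf z}\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f^*)\le 32\tilde CM\big(1+\kappa\lambda^{-1/2}\big)^2\sqrt{\frac{n(\log m-\log(n-1))}{m}}+\mathcal D(\lambda),\tag{1}
$$

where $\mathcal D(\lambda)$ is the regularized approximation error. What is the smallest quantity that can replace the first term on the right?

Generalization bounds for ranking have been derived from stability (Agarwal & Niyogi, 2009). Faster rates have come from $U$-processes and localization (Clémençon, Lugosi, & Vayatis, 2008; Liu, Liao, Lin, Yue, & Wang, 2017; Rejchel, 2012) and from integral operators (Zhao, Fan, & Shi, 2017). These results do not identify the worst-case dependence on $n$ and $\lambda$.

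The closest earlier work concerns ridge regression. Put $K=8\kappa^2n/\lambda$. The leave-one-out analysis of Zhang (2003) gives a remainder of order $K/m$. Hsu, Kakade, and Zhang (2014) prove deviation bounds, and Mourtada and Rosasco (2022) prove log-free bounds for well-specified models. Vaškevičius and Zhivotovskiy (2023, Theorem 2.2) allow misspecification. Their bound gives the order $n/m$ for sufficiently large $\lambda$, with unspecified constants in front of both the remainder and the penalty. They also show that constrained least squares fails to match the lower bound of Shamir (2015). To our knowledge, neither the threshold nor the exact worst-case constants below were known, for ranking or for regression.

Let $\Delta$ be the best possible first term in (1), and let $\theta=nK/m=\lambda_c/\lambda$. Our contributions are as follows.

- We prove non-asymptotic bounds of order $M^2K/m$, and of order $M^2n/m$ when $\theta$ stays below one, for $1\le K\le cm$. The approximation error and its penalty keep the coefficient one (Theorem 1). These orders are optimal whenever $\theta$ stays away from one (Corollary 1).
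- We compute $\Delta$ to first order (Theorem 2). As $n,K\to\infty$ with $K/m\to0$,
$$
\Delta\sim\begin{cases}
\dfrac{2M^2}{1-\theta_0}\,\dfrac nm, & n\ll K,\ \theta\to\theta_0<1,\\[2mm]
\dfrac{M^2\Gamma(\theta_0)}{8}\,\dfrac Km, & n\ll K,\ \theta\to\theta_0>1,\\[2mm]
\dfrac{M^2}{32}\,\dfrac Km, & n\gg K,
\end{cases}
$$
where $\Gamma(\theta)=\max_{0<a\le1}(1-a)^2(a^2-\theta^{-1}a^{-2})$.
- At the threshold $\theta=1$ we find a third rate, $\Delta\asymp M^2n^{1/2}m^{-3/4}$, for $m^{1/4}\ll n\ll m^{1/2}$.

Section 2 describes the algorithm and reduces it to a normalized form. Section 3 proves the upper bounds. Section 4 proves the lower bounds and the main theorem, and Section 5 concludes.

## 2. ELM-based ranking

Let $\rho$ be a distribution on $\mathcal X\times[0,M]$, where $\mathcal X\subset\mathbb R^d$ is compact. Let $\mathbf z=\{z_i\}_{i=1}^m=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from $\rho$. The ranking risk is

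$$
\mathcal E(f)=\iint\big(y-y'-(f(x)-f(x'))\big)^2\,d\rho(x,y)\,d\rho(x',y'),
$$

and $f^*$ minimizes it over measurable functions.

As in (1), we condition on the hidden parameters $\alpha_1,\dots,\alpha_n$ and assume $|\phi(\alpha_i,x)|\le\kappa$. Write $\Phi(x)=(\phi(\alpha_i,x))_{i=1}^n$ and $f_\beta=\beta\cdot\Phi$, and let $|\cdot|$ be the Euclidean norm. ELMRank returns $f_{\mathbf z,\lambda}=f_{\beta_{\mathbf z}}$, where

$$
\beta_{\mathbf z}=\arg\min_{\beta\in\mathbb R^n}\Big\{\frac1{m^2}\sum_{i,j=1}^m\big(y_i-y_j-(f_\beta(x_i)-f_\beta(x_j))\big)^2+\lambda|\beta|^2\Big\}.
$$

The approximation error in (1) is $\mathcal D(\lambda)=\inf_\beta\{\mathcal E(f_\beta)-\mathcal E(f^*)+\lambda|\beta|^2\}$.

**Definition 1.** The sample error and the worst-case sample error are

$$
\mathcal S=E_{\mathbf z}\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f^*)-\mathcal D(\lambda),\qquad \Delta=\sup\mathcal S .
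$$

The supremum is over all input spaces, distributions and nodes as above, that is, over all laws of $(\Phi(x),y)$ on $[-\kappa,\kappa]^n\times[0,M]$.

The vector $\Phi$ lies in a ball of radius $R=\kappa\sqrt n$. Our upper bounds use only this fact, so they hold with the radius $R$ of any ball containing $\Phi(\mathcal X)$. Set

$$
K=\frac{8R^2}{\lambda},\qquad \eta=\frac Km,\qquad \theta=\frac{nK}{m}.
$$

We now normalize. Divide $y$ by $M$, move the center of the ball to the origin, and divide $\Phi$ by $2R$. From here on, $y\in[0,1]$ and $|\Phi|\le1/2$ in all proofs. Define

$$
X=\Phi-E\Phi,\qquad Y=y-Ey,\qquad \Sigma=EXX^T,\qquad L(\beta)=E(Y-\beta\cdot X)^2 .
$$

Let $\beta_*$ minimize $L(\beta)+|\beta|^2/K$, and put $t=|\beta_*|$. Let $(\hat b,\hat\beta)$ minimize

$$
\frac1m\sum_{i=1}^m(Y_i-b-\beta\cdot X_i)^2+\frac{|\beta|^2}{K}.\tag{2}
$$

**Proposition 1.** *We have $\mathcal S=2M^2S$, where $S=EL(\hat\beta)-L(\beta_*)-t^2/K$.*

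**Proof.** The pairwise risk is twice the variance of the residual, a standard identity (see, e.g., Hu, Fan, Wu, & Zhou, 2013). Its empirical form is
$$
\frac1{m^2}\sum_{i,j}(r_i-r_j)^2=\frac2m\min_b\sum_i(r_i-b)^2 .
$$
Both risks are unchanged by translations of $y$ and $\Phi$. The normalization multiplies the coefficient vector by $2R/M$, so the penalty becomes $2M^2|\beta|^2/K$. Dividing by $2M^2$ gives the claim. ∎

Let $\xi=Y-\beta_*\cdot X$. Since $|X|\le1$, the definition of $\beta_*$ gives

$$
E\xi=0,\qquad E\xi X=\beta_*/K,\qquad E\xi^2\le EY^2\le\tfrac14,\qquad|\xi|\le1+t.\tag{3}
$$

With $\Sigma_K=\Sigma+I/K$, define

$$
V=E\big[\xi^2X^T\Sigma\Sigma_K^{-2}X\big],\qquad W=E\big[\xi^2X^T\Sigma_K^{-1}X\big].
$$

The variable $X^T\Sigma_K^{-1}X$ is at most $K$ and has mean at most $n$. Therefore

$$
V\le W\le\min\{n(1+t)^2,\ K/4\}.\tag{4}
$$

The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\|T\|=(E|T|^2)^{1/2}$ for a random vector or scalar $T$.

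## 3. Generalization analysis

We first show that $S$ is close to $V/m-t^2/K$, and then bound $V$ in terms of $t$. Until Theorem 1, assume $1\le K\le m$.

Let $J=\operatorname{diag}(1,\Sigma_K)$, and put

$$
v=J^{-1/2}(1,X),\qquad B=J^{-1/2}\operatorname{diag}(0,I/K)J^{-1/2},\qquad g=\xi v-E\xi v .
$$

Then $B+Evv^T=I$ and $|v|^2\le2K$. Define

$$
A=B+\frac1m\sum_{i=1}^mv_iv_i^T,\qquad h=\frac1m\sum_{i=1}^mg_i,\qquad \sigma^2=\|h\|^2=\frac{E|g|^2}{m}\le\frac{W+1}{m}.
$$

By (3), the normal equations of (2) read

$$
\hat h:=J^{1/2}(\hat b,\hat\beta-\beta_*)=A^{-1}h .
$$

Take one more independent observation $z_0$. Put $A_+=A+v_0v_0^T/m$, and define a random seminorm by $N(u)^2=u^TBu+(v_0\cdot u)^2$. Independence and exchangeability give, respectively,

$$
\|N(T)\|=\|T\|\quad\text{if $T$ depends only on }z_1,\dots,z_m,\tag{5}
$$

$$
\|N(T)\|^2\le E\,T^TA_+T\quad\text{if $T$ is symmetric in }z_0,\dots,z_m.\tag{6}
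$$

The first lemma adapts the exchangeability argument of Mourtada and Rosasco (2022, Lemma 3) to an unpenalized intercept.

**Lemma 1.** *We have $N(A_+^{-1}v_0)\le3K$, and for every vector $u$,*

$$
N\big((A^{-1}-A_+^{-1})u\big)\le3\eta\,|v_0^TA_+^{-1}u|\le3\eta\,|v_0^TA^{-1}u|.\tag{7}
$$

*For every deterministic $u$,*

$$
0\le E\,u^T(A^{-1}-I)u\lesssim\eta|u|^2,\qquad\|(A^{-1}-I)u\|\lesssim\sqrt\eta\,|u|.\tag{8}
$$

**Proof.** Let $\bar X$ be the mean of $X_1,\dots,X_m$. Since $|X_0-\bar X|\le1$, every $(b,\beta)$ satisfies

$$
(b+\beta\cdot X_0)^2\le\big(|b+\beta\cdot\bar X|+|\beta|\big)^2\le(1+K)\Big(\frac1m\sum_{i=1}^m(b+\beta\cdot X_i)^2+\frac{|\beta|^2}K\Big).
$$

The same holds with $0$ in place of $X_0$. Hence $A^{-1}$ exists and is bounded uniformly in the sample, so all expectations below are finite.

The display also gives $v_0^TA^{-1}v_0\le2K$. As $B\preceq A$, we obtain $N(A^{-1}v_0)^2\le2K+4K^2\le9K^2$. The first two claims now follow from the identities

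$$
A_+^{-1}v_0=\frac{A^{-1}v_0}{1+v_0^TA^{-1}v_0/m},\qquad A^{-1}-A_+^{-1}=\frac1mA^{-1}v_0v_0^TA_+^{-1}.
$$

Let $|u|=1$. By (7), $N(A^{-1}u)\le(1+3\eta)N(A_+^{-1}u)$. Using (5), (6) and $A_+^{-1}\preceq A^{-1}$, we get

$$
\|A^{-1}u\|^2\le(1+3\eta)^2E\,u^TA^{-1}u\le(1+3\eta)^2\|A^{-1}u\|.
$$

Moreover, $A^{-1}\succeq2I-A$ and $EA=I$. Thus
$$
1\le E\,u^TA^{-1}u\le\|A^{-1}u\|\le(1+3\eta)^2 .
$$
Expanding the square gives $\|(A^{-1}-I)u\|^2\le(1+3\eta)^4-1$, and (8) follows. ∎

**Lemma 2.** *If $\eta$ is at most a sufficiently small absolute constant, then $e=\hat h-h$ satisfies $\|e\|\lesssim\sqrt\eta\,\sigma$.*

**Proof.** Put $h_+=h+g_0/m$, $e_+=(A_+^{-1}-I)h_+$ and $r=(A_+^{-1}-I)g_0/m$. Then

$$
e_+-e=r-\frac1mA_+^{-1}v_0\,(v_0\cdot\hat h).\tag{9}
$$

By (7) and $N(u)^2\le3K|u|^2$,

$$
mN(r)\le\sqrt{3K}\,|(A^{-1}-I)g_0|+3\eta\sqrt{2K}\,|A^{-1}g_0|.
$$

Apply (8) conditionally on $z_0$. Since $\|g_0\|=\sqrt m\,\sigma$, this gives $\|N(r)\|\lesssim\eta\sigma$. Independence gives $\|v_0\cdot\hat h\|\le\|\hat h\|\le\sigma+\|e\|$. Hence (9) and Lemma 1 yield $\|N(e_+-e)\|\lesssim\eta(\sigma+\|e\|)$. By (5) and (6),

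$$
\|e\|^2\lesssim E\,e_+^TA_+e_++\eta^2(\sigma^2+\|e\|^2).\tag{10}
$$

We bound the first term through the identity

$$
e_+^TA_+e_+=h_+^T(A_+-I)h_++h_+\cdot e_+ .
$$

Here $A_+-I=m^{-1}\sum_{i=0}^mv_iv_i^T-Evv^T$, and the $g_i$ are independent and centered. Expansion therefore gives

$$
E\,h_+^T(A_+-I)h_+=\frac{m+1}{m^3}E(g\cdot v)^2\le4\eta\sigma^2 .
$$

By symmetry and $E\,g_0\cdot e=0$, we have $E\,h_+\cdot e_+=\frac{m+1}mE\,g_0\cdot(e_+-e)$. From (9),

$$
g_0\cdot(e_+-e)=g_0\cdot r-(v_0\cdot r)(v_0\cdot\hat h)-\frac1m(g_0\cdot v_0)(v_0\cdot\hat h).
$$

We bound the expectations of these three terms.

- The first is at most $m^{-1}E\,g_0^T(A^{-1}-I)g_0\lesssim\eta\sigma^2$, by (8).
- The second is at most $\|N(r)\|\,\|\hat h\|\lesssim\eta\sigma(\sigma+\|e\|)$.
- In the third we may replace $\hat h$ by $e$, because $h$ is centered and independent of $z_0$. It is then at most $m^{-1}\sqrt{2Km}\,\sigma\|e\|=\sqrt{2\eta}\,\sigma\|e\|$.

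Substitution in (10) gives $\|e\|^2\lesssim\eta\sigma^2+\sqrt\eta\,\sigma\|e\|+\eta^2\|e\|^2$. For small $\eta$ the last term is absorbed on the left, and the claim follows. ∎

**Proposition 2.** *There are absolute constants $c_0>0$ and $C_0\ge8$ such that, for $1\le K\le c_0m$, the number $\varepsilon=C_0\sqrt{K/m}$ is at most $1/8$ and*

$$
\Big|S-\frac Vm+\frac{t^2}K\Big|\le\varepsilon\Big(\frac{W+1}m+\frac{t^2}K\Big).\tag{11}
$$

**Proof.** Let $P=\operatorname{diag}(0,\Sigma^{1/2}\Sigma_K^{-1/2})$ and $\bar g=E\xi v=J^{-1/2}(0,\beta_*/K)$. Then $P$ is a contraction and $|\bar g|^2\le t^2/K$. By (3),

$$
L(\hat\beta)-L(\beta_*)=|P\hat h|^2-2\bar g\cdot\hat h .
$$

We have $E|Ph|^2=(V-|P\bar g|^2)/m$ and $|P\bar g|^2/m\le\eta t^2/K$. Lemma 2 and $Eh=0$ give

$$
\big|E|P\hat h|^2-E|Ph|^2\big|\le2\sigma\|e\|+\|e\|^2\lesssim\sqrt\eta\,\sigma^2,
$$

$$
|E\,\bar g\cdot\hat h|\le|\bar g|\,\|e\|\lesssim\sqrt\eta\,(\sigma^2+t^2/K).
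$$

These estimates prove (11) for a large enough $C_0$. Finally, decrease $c_0$ so that $\varepsilon\le1/8$. ∎

The next definition gives the function that governs the worst case when $\theta>1$.

**Definition 2.** For $0<\vartheta\le\infty$, let

$$
\Gamma(\vartheta)=\max_{0<a\le1}(1-a)^2\Big(a^2-\frac1{\vartheta a^2}\Big).
$$

The function $\Gamma$ vanishes on $(0,1]$, is positive on $(1,\infty]$, and has $\Gamma(\infty)=1/16$. As a function of $1/\vartheta\in[0,\infty)$ it is finite, convex and lower semicontinuous, hence continuous. A positive value of the maximand requires $a^4>1/\vartheta$. In that case both $1-a$ and the last factor are at most $1-1/\vartheta$. Thus

$$
\Gamma(\vartheta)\le(\vartheta-1)^3\qquad(\vartheta\ge1).\tag{12}
$$

**Lemma 3.** *For all $\delta,\vartheta\in(0,\infty)$,*

$$
V\le4(1+t)^2+\min\Big\{\frac K{64},\ \Big(1+\frac1\delta\Big)n+(1+\delta)\Big(\frac{K\Gamma(\vartheta)}{16}+\frac{nt^2}{\vartheta}\Big)\Big\}.
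$$

**Proof.** *Step 1: removing two directions.* Write $\beta_*=tu$ with $|u|=1$. Let $w$ be the projection of $\Phi$ onto the orthogonal complement of $\operatorname{span}\{u,E\Phi\}$. It is also the projection of $X$.

For $\psi\in\{X,w\}$, let $T_\psi$ be the finite-rank operator on $L^2(\rho)$ with kernel $\psi(z)\cdot\psi(z')$, and let $P_\psi=I-(I+KT_\psi)^{-1}$. With $C_\psi=E\psi\psi^T$, the operator $P_\psi^2$ has kernel $\psi(z)^TC_\psi(C_\psi+I/K)^{-2}\psi(z')$.

The difference $T_X-T_w$ has rank at most two. By the resolvent identity, so does $P_X-P_w$. Since $0\preceq P_\psi\preceq I$, the trace norm of $P_X-P_w$ is at most $2$, and that of $P_X^2-P_w^2$ is at most $4$. Taking the trace against multiplication by $\xi^2$ gives

$$
V\le4(1+t)^2+E\xi^2Q,\qquad Q=K\sum_j\frac{s_j}{(1+s_j)^2}\,w_j^2 .
$$

Here $s_j/K=Ew_j^2$ are the positive eigenvalues of $C_w$, and $w_j$ are the corresponding coordinates of $w$. We have $EQ\le n$ and $Q\le K|w|^2/4\le K/16$. With (3), this proves the first bound.

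*Step 2: the large part of the residual.* Let $\zeta=\beta_*\cdot X-Y/2$. By (3),
$$
E\zeta^2=\tfrac14EY^2-t^2/K\le\tfrac1{16}.
$$
Put $\omega=(|\zeta|-1/2)_+$ and $a=\max\{1/2,|u\cdot X|\}\le1$. Since $\xi=Y/2-\zeta$ and $|Y|\le1$,

$$
|\xi|\le1+\omega,\qquad E\omega^2\le\tfrac1{16},\qquad\omega\le ta .
$$

Also $|u\cdot\Phi|\ge a-1/2$, so

$$
|w|^2\le\tfrac14-\big(a-\tfrac12\big)^2=a(1-a).
$$

*Step 3: a pointwise inequality.* If $a=1$, then $w=0$. Otherwise fix $s>0$ and put $b=s/(1+s)$. Since $(1-a)(1-b)\le(1-\sqrt{ab})^2$ and $\Gamma\ge0$,

$$
a(1-a)\Big(\frac s{(1+s)^2}-\frac1{\vartheta a^2s}\Big)=(1-a)(1-b)\Big(ab-\frac1{\vartheta ab}\Big)\le\Gamma(\vartheta).
$$

Take $s=s_j$, multiply by $K\omega^2w_j^2/(a(1-a))$, and sum over $j$. Step 2 gives

$$
\omega^2Q\le K\Gamma(\vartheta)\,\omega^2+\frac{Kt^2}\vartheta\sum_j\frac{w_j^2}{s_j}.
$$

Hence $E\omega^2Q\le K\Gamma(\vartheta)/16+nt^2/\vartheta$. The inequality $\xi^2\le1+1/\delta+(1+\delta)\omega^2$ completes the proof. ∎

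We can now state the improved generalization bound.

**Theorem 1.** *Let $c_0$ and $\varepsilon=C_0\sqrt{K/m}$ be as in Proposition 2. For every distribution $\rho$ and all hidden nodes bounded by $\kappa$, the following hold.*

*(a) If $1\le K\le c_0m$ and $\theta+4\varepsilon<1$, then*
$$
E_{\mathbf z}\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f^*)\le\frac{2M^2}{1-\theta-4\varepsilon}\,\frac nm+\mathcal D(\lambda).
$$

*(b) If $1\le K\le c_0m$, then*
$$
E_{\mathbf z}\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f^*)\le M^2\Big(\frac1{32}+\frac{16}K+3\varepsilon\Big)\frac Km+\mathcal D(\lambda).
$$

*(c) For all $m$, $n$ and $\lambda>0$, we have $\mathcal S\lesssim M^2(1+K)n/m$.*

**Proof.** (a) By (4), (11) and $1/K=n/(m\theta)$,

$$
S\le\frac nm\Big((1+2\varepsilon)(1+t)^2-\frac{1-\varepsilon}\theta\,t^2\Big).
$$

For $0<a<b$, the maximum of $a(1+t)^2-bt^2$ over $t$ is $(1/a-1/b)^{-1}$. In our case
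$$
\frac1a-\frac1b=\frac1{1+2\varepsilon}-\frac{\theta}{1-\varepsilon}\ge1-\theta-4\varepsilon>0 .
$$
Proposition 1 now gives (a).

(b) Since $8\eta\le\varepsilon$,

$$
\frac{4(1+t)^2}m\le\frac8m+\frac{\varepsilon t^2}K.\tag{13}
$$

Combine this with (11), the first bound of Lemma 3, and $W+1\le5K/4$. The total coefficient of $t^2$ is negative, so $S\le(1/64+8/K+5\varepsilon/4)K/m$.

(c) Enlarging $R$ does not change $\mathcal S$, so we may assume $K\ge1$. By (b) we may also assume $K>c_0m$.

Fit all $m+1$ observations by minimizing $\sum_{i=0}^m(Y_i-b-\beta\cdot X_i)^2+m|\beta|^2/K$. The residuals satisfy $\sum r_i^2\le(m+1)/4$. The diagonal entries $\ell_i\in[0,1)$ of the hat matrix sum to at most $n+1$.

By the Sherman–Morrison formula, the $i$th leave-one-out residual is $r_i/(1-\ell_i)$. Its absolute value is also at most $1+\sqrt K/2$, because a minimizer of (2) has $|\hat\beta|^2\le K/4$ and passes through the sample means. At most $2(n+1)$ indices have $\ell_i>1/2$. By exchangeability,

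$$
S\le EL(\hat\beta)\le E(Y_0-\hat b-\hat\beta\cdot X_0)^2\le1+\frac{2(n+1)}{m+1}\Big(1+\frac{\sqrt K}2\Big)^2\lesssim\frac{nK}m .\qquad∎
$$

To compare with (1), suppose $2\le n\le m/2$. The proof of (1) uses $|f_\beta(x)|\le\kappa|\beta|$, which requires $\kappa$ to bound the Euclidean norm of $\Phi$. Under that reading $K=8\kappa^2/\lambda$, and (c) improves the first term of (1) by a factor of order at least $\sqrt{m/n}$ for every $\lambda$.

If $\kappa$ bounds each node, as the statement of (1) has it, (b) gives the same gain for $K\le c_0m$, after enlarging $R$ if $K<1$. For larger $K$, the first term of (1) is bounded away from zero.

## 4. Lower bounds and parameter selection

### 4.1. Two families of distributions

After normalization, $\Phi$ may have any law on a cube of side $n^{-1/2}$. The position of the cube does not affect $S$, $V$, $W$ or $t$.

**Lemma 4.** *For $1\le k\le n$ there is an admissible law with*

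$$
t=0,\qquad W\le\frac k4,\qquad V=\frac k4\Big(\frac s{1+s}\Big)^2,\qquad\text{where }s=\frac{K\lfloor n/k\rfloor}{4n}.
$$

**Proof.** Take $k$ disjoint blocks of $\lfloor n/k\rfloor$ coordinates. Give all coordinates of a block the common value $\pm1/(2\sqrt n)$, with independent fair signs across blocks, and set the other coordinates to zero. Let $y$ be an independent fair Bernoulli variable. Then $\beta_*=0$ and $\xi^2=1/4$. The matrix $\Sigma$ has $k$ nonzero eigenvalues, each equal to $s/K$, and the formulas follow. ∎

In the second family, frequent inputs force a large coefficient vector, which creates large residuals on rare inputs of high leverage. The idea of mixing two such groups is due to Vaškevičius and Zhivotovskiy (2023). The law below is chosen so that Step 3 of Lemma 3 is asymptotically an equality.

Let $n\ge2$ and $a,b,q\in(0,1)$. Put $p=n/(K(1-a)^2)$, and assume $p+q\le1$ and $(1-q)b\ge pa$. With $u=n^{-1/2}(1,\dots,1)$, define a law on $[0,n^{-1/2}]^n\times\{0,1\}$ by

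$$
(\Phi,y)=\begin{cases}(bu,\,1)&\text{with probability }q,\\ \big(n^{-1/2}(\chi_1,\dots,\chi_n),\,0\big)&\text{with probability }p,\\(0,\,0)&\text{with probability }1-p-q,\end{cases}\tag{14}
$$

where the $\chi_i$ are independent Bernoulli variables with mean $a$.

**Lemma 5.** *Under (14),*

$$
t=\frac{q\,((1-q)b-pa)}{q(1-q)b^2-2pqab+p(1-p)a^2+p(1-a)/n},\tag{15}
$$

$$
V\ge(n-1)a^2\Big(q+t\Big(a+\frac{1-2a}n-qb-pa\Big)\Big)^2.\tag{16}
$$

**Proof.** Let $U=u\cdot\Phi$ and $w=\Phi-Uu$. By permutation symmetry, $Ew=0$, the vector $u$ is an eigenvector of $\Sigma$, and

$$
\beta_*=\frac{\operatorname{Cov}(U,y)}{\operatorname{Var}U+1/K}\,u .
$$

We have $EU=qb+pa$, $EUy=qb$, $EU^2=qb^2+p(a^2+a(1-a)/n)$ and $1/K=p(1-a)^2/n$. These give (15).

On $u^\perp$, the matrix $\Sigma$ acts as the scalar $pa(1-a)/n=s/K$, where $s=a/(1-a)$. In particular $E|w|^2=(n-1)s/K$. Dropping the contribution of the direction $u$ gives

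$$
V\ge\frac{Ks}{(1+s)^2}E\big[\xi^2|w|^2\big]=(n-1)a^2\,\tilde E\xi^2,
$$

where $\tilde E$ is expectation under the law reweighted by $|w|^2/E|w|^2$.

This law is carried by the second case of (14). There $|w|^2=U(1-U)$ and $\xi=-q-t(U-EU)$. The identity $j(n-j)\binom nj=n(n-1)\binom{n-2}{j-1}$ shows that $nU-1$ is binomial with parameters $n-2$ and $a$ under the reweighted law. Thus $\tilde EU=a+(1-2a)/n$, and Jensen's inequality gives (16). ∎

### 4.2. The exact sample error

The following theorem is our main result.

**Theorem 2.** *Consider any sequence of parameters with $n\to\infty$, $K\to\infty$ and $K/m\to0$.*

*(i) If $n/K\to0$ and $\theta\to\theta_0\in[0,1)$, then* $\displaystyle\Delta\sim\frac{2M^2}{1-\theta_0}\frac nm$.

*(ii) If $n/K\to0$ and $\theta\to\theta_0\in(1,\infty]$, then* $\displaystyle\Delta\sim\frac{M^2\Gamma(\theta_0)}8\frac Km$.

*(iii) If $\theta=1$, $n^2/m\to0$ and $n^4/m\to\infty$, then* $\Delta\asymp M^2n^{1/2}m^{-3/4}$ *eventually.*

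*(iv) If $n/K\to\infty$, then* $\displaystyle\Delta\sim\frac{M^2}{32}\frac Km$.

**Proof.** Throughout, $\varepsilon\to0$ and $\Delta=2M^2\sup S$.

(i) Theorem 1(a) gives the upper bound. For the lower bound, fix $a\in(0,1)$ and put $\tau=\theta_0/(1-\theta_0)$. Use (14) with

$$
b=1-q=\sqrt{p(a+\tau a^2)} .
$$

Since $p\to0$, this choice is eventually admissible. The numerator in (15) is $qp\tau a^2$, and the denominator is $(1+o(1))pa^2$. Hence $t\to\tau$, and $t=0$ exactly if $\theta_0=0$. In both cases

$$
\frac{t^2}K=\frac nm\frac{t^2}\theta=\frac nm\Big(\frac{\theta_0}{(1-\theta_0)^2}+o(1)\Big).
$$

By (4), the right side of (11) is $o(n/m)$. Now (16) gives

$$
\liminf\frac{mS}n\ge a^2(1+\tau a)^2-\frac{\theta_0}{(1-\theta_0)^2}.
$$

As $a\uparrow1$, the right side tends to $1/(1-\theta_0)$.

(ii) For the upper bound, fix $\delta>0$ and apply Lemma 3 with $\vartheta=(1+\delta)\theta/(1-2\varepsilon)$. Insert the result in (11), and use (13) and $W+1\le5K/4$. The terms in $t^2$ cancel, leaving

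$$
mS\le8+\Big(1+\frac1\delta\Big)n+\frac{5\varepsilon K}4+\frac{(1+\delta)K\Gamma(\vartheta)}{16}
$$

for every law. Divide by $K$, pass to the limit, and let $\delta\downarrow0$. Continuity of $\Gamma$ gives the upper bound.

For the lower bound, let $a\in(0,1)$ attain $\Gamma(\theta_0)$. Use (14) with $q=1/2$ and $b=2a\sqrt p$, which is eventually admissible since $p\to0$. The numerator in (15) is $(1+o(1))a\sqrt p/2$, and the denominator is $(2+o(1))pa^2$. Thus

$$
t\sim\frac1{4a\sqrt p},\qquad t^2\sim\frac{K(1-a)^2}{16a^2n}.\tag{17}
$$

In particular $t\to\infty$. By (16) and $1/n=K/(m\theta)$,

$$
V\ge(1+o(1))\frac{Ka^2(1-a)^2}{16},\qquad\frac{t^2}K=(1+o(1))\frac Km\,\frac{(1-a)^2}{16\theta a^2}.
$$

The right side of (11) is $o(K/m)$. Hence $\liminf mS/K\ge\Gamma(\theta_0)/16$.

(iii) Put $\nu=(n/K)^{1/4}=(n^2/m)^{1/4}$. Here $1/K=n/m$ and $\varepsilon=C_0n^{-1/2}$, so the hypotheses give $\nu\to0$ and $\varepsilon=o(\nu)$. We must show that $\sup S\asymp n/(m\nu)$.

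By (4), $(W+1)/m\le3n/m+2t^2/K$. Apply Lemma 3 with $\delta=\nu$ and $\vartheta=(1+\nu)/(1-4\varepsilon)$. After using (11) and (13), the terms in $t^2$ again cancel:

$$
mS\le8+3\varepsilon n+\Big(1+\frac1\nu\Big)n+\frac{(1+\nu)K\Gamma(\vartheta)}{16}.
$$

Since $\vartheta-1\sim\nu$, (12) gives $K\Gamma(\vartheta)\lesssim K\nu^3=n/\nu$. This proves the upper bound.

For the lower bound, take $a=1-\nu/2$, $q=1/2$ and $b=2a\sqrt p$. Then $p=4\nu^2\to0$, and the computation of (17) still applies. It gives $t\sim1/(8\nu)$ and $tb\to1/2$, while $tp$, $t/n$ and $\varepsilon t$ tend to zero. By (16),

$$
\frac Vn\ge\Big(1-\frac1n\Big)a^2\Big(ta+\frac14+o(1)\Big)^2=a^4t^2+\frac t2+o(t).
$$

The right side of (11) is $O(\varepsilon t^2n/m)=o(tn/m)$. Since $1-a^4\le2\nu$,

$$
\frac{mS}n\ge\frac t2-2\nu t^2-o(t)=\frac{1+o(1)}{32\nu}.
$$

(iv) Theorem 1(b) gives the upper bound. In Lemma 4 take $k=\lceil K/4\rceil$. Then $s\to1$ and $V\sim K/64$, so (11) gives $S\sim K/(64m)$. ∎

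The orders are also determined for finite parameters, with no restriction on $n/K$.

**Corollary 1.** *For each $\gamma\in(0,1)$ there is $c_\gamma>0$ such that the following holds whenever $1\le K\le c_\gamma m$. Up to factors depending only on $\gamma$, the quantity $\Delta$ equals*

$$
M^2\,\frac{\min\{n,K\}}m\quad\text{if }\theta\le1-\gamma,\qquad\qquad M^2\,\frac Km\quad\text{if }\theta\ge1+\gamma .
$$

**Proof.** The upper bounds follow from Theorem 1 once $4\varepsilon\le\gamma/2$.

In Lemma 4 take $k=\min\{n,\lceil K/4\rceil\}\le K$. Then $s\ge K/(8k)\ge1/8$, so $V\ge k/324$. For small $\varepsilon$, (11) gives

$$
\Delta\gtrsim M^2\min\{n,K\}/m\tag{18}
$$

for every $\theta$. This settles the first case.

Suppose the lower bound in the second case fails for every choice of constants. Then there is a sequence with $K\ge1$, $K/m\to0$, $\theta\ge1+\gamma$ and $m\Delta/(M^2K)\to0$. By (18), $n/K\to0$. Also $n=\theta m/K\to\infty$. Along a subsequence, $\theta$ converges in $[1+\gamma,\infty]$, which contradicts Theorem 2(ii). ∎

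### 4.3. Parameter selection and random nodes

For $1\ll n\ll\sqrt m$, a small relative change of $\lambda$ around $\lambda_c=8\kappa^2n^2/m$ changes the worst-case sample error by a factor of order $m/n^2$. Table 1 gives an example.

**Table 1.** Order of $\Delta/M^2$ for $n\asymp m^{1/3}$.

| $\lambda=1.01\,\lambda_c$ | $\lambda=\lambda_c$ | $\lambda=0.99\,\lambda_c$ |
|---|---|---|
| $m^{-2/3}$ | $m^{-7/12}$ | $m^{-1/3}$ |

The slower rate cannot be removed by multiplying the penalty in $\mathcal D(\lambda)$ by a constant $c\ge1$. Evaluating that modified infimum at $\beta_*$ subtracts $ct^2/K$ in place of $t^2/K$. The lower bound in Theorem 2(ii) then holds with $\Gamma(\theta_0/c)$ for every $\theta_0>c$.

When $m,n\to\infty$, the condition $K/m\to0$ is necessary for $\Delta/M^2\to0$. Indeed, $\Delta/M^2$ depends only on $(m,n,K)$, and it is nondecreasing in $K$ because increasing $\kappa$ enlarges the class of laws. Corollary 1 bounds it away from zero at $K=cm$ for every small fixed $c>0$.

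The lower bounds apply to ordinary sigmoid networks. Let $d\ge n$ and $\phi(\alpha,x)=\kappa\tanh(\alpha'\cdot x+\alpha'')$, where $\alpha=(\alpha',\alpha'')$ has a density. Almost surely the $n$ weight vectors are linearly independent, so $\Phi$ maps $\mathbb R^d$ onto $(-\kappa,\kappa)^n$. Our laws have finite support, and $\mathcal S$ is continuous in the support points. Hence, for almost every draw of the nodes, finitely supported distributions $\rho$ come arbitrarily close to our lower bounds. The logistic sigmoid is a translate of the case $\kappa=1/2$.

For parts (i)–(iii) of Theorem 2, a different node function lets us fix $\rho$ before the nodes are drawn. In the original units, (14) is a mixture of three laws, each with independent and identically distributed coordinates in $[-\kappa,\kappa]$. Draw $(x,y)$ from the same mixture with $d$ coordinates. Let $\phi(\alpha,x)$ be coordinate number $\lceil d\alpha\rceil$ of $x$, with $\alpha$ uniform on $(0,1]$. With probability at least $1-n^2/d$ the nodes read distinct coordinates, and then $(\Phi,y)$ has exactly the required law.

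## 5. Conclusion

We replaced the covering-number estimate of the ELMRank sample error by bounds of optimal order, located a sharp threshold in the regularization parameter, and computed the leading constants on both sides of it and for wide networks. When $n$ is proportional to $K$, and at the threshold itself, we obtained the order but not the constant. The result at the threshold also needs $n\gg m^{1/4}$. These cases remain open, as do deviation bounds with the same constants.
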